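# Warm-Started Dantzig-Wolfe Decomposition Can Be Exponential for Every Pivot Rule and Every Stopping Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birge's key column variant of Dantzig-Wolfe decomposition limits each subproblem solve to one pivot and starts it from a designated vertex. We study what happens when the subproblem instead resumes where it last stopped. We construct linear programs of size polynomial in $n$, with one block, on which this method needs at least $2^n$ major iterations from a given initial vertex. The bound holds for every pivot rule, every rule for stopping the subproblem early, and every choice of optimal prices. It assumes that pivots are made only on negative reduced costs and that only columns with positive reduced cost are deleted. From the same vertex, the key column variant generates at most $24n$ different columns.

## I. Introduction

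An implementation of Dantzig-Wolfe decomposition (Dantzig and Wolfe [5], Ho and Loute [9]) must decide where each subproblem solve starts, how it pivots, and when it stops. Birge [3] showed that a variant using one pivot from a *key column* follows the path of the simplex method with basis factorization. He observed that full optimization takes larger steps but may create "contaminated" columns that are slow to remove, and he suggested looking for a hybrid.

Earlier lower bounds do not cover this range of choices. Nemirovski's exponential example for the cutting plane method, the dual form of decomposition, concerns an exact oracle (Hiriart-Urruty and Lemaréchal [8, Chapter XV]). The bounds of Klein and Young [12] hold for all oracle algorithms for packing problems, but they are polynomial. Disser and Mosis [6] transfer lower bounds for individual pivot rules to Wolfe's minimum-norm-point method.

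A single example that defeats *all* pivot rules is known for the active-set method (Bach, Disser, Huiberts and Mosis [2]), but its objective is nonlinear. For the simplex method no such exponential example exists, because there is always a monotone path of quasi-polynomial length (Kalai [10]).

In this paper we give such an example for decomposition with a warm-started subproblem, under the two assumptions in the abstract. At every iteration the master has unique prices. The subproblem then has exactly one improving pivot, and that pivot solves it. Thus all strategies between a single pivot and full optimization follow the same exponentially long path. To our knowledge, this is the first exponential bound for decomposition that covers all pivot rules and all early stopping rules at once.

The next section defines the strategies and the subproblem. We then construct the prices and a master program that produces them.

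## II. Problem Definition

We consider programs with one block,

$$\min\ cx+dy\quad\text{s.t.}\quad Ax+Ty=b,\quad x\ge0,\quad y\in Y, \tag{1}$$

where $Y$ is a polytope given by inequalities. The restricted master replaces $Y$ by the convex hull of a set of its vertices, called columns. A dual solution assigns each vertex $y$ a reduced cost $r(y)$, where $r$ is affine. The subproblem is to minimize $r$ over $Y$. A vertex is nondegenerate if exactly $\dim Y$ inequalities are tight there.

#### Warm Start Strategies (WSS)

1. Let a given vertex $y_0$ be the only column and the current vertex.
2. Solve the restricted master by any method, and take any optimal dual solution. Delete any chosen set of columns with positive reduced cost.
3. Apply the simplex method to the subproblem from the current vertex, always entering a variable with negative reduced cost. If it reaches an optimum with $r\ge0$, stop. Otherwise halt at any vertex with $r<0$, optimal or not, and make it the current vertex.
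4. Add this vertex as a column, together with any chosen vertices with $r<0$ visited in Step 3. Go to Step 2.

A pass through Steps 2–4 is a *major iteration*. All choices may be randomized and may use unlimited computation.

Birge's key column strategy (KCS) instead makes one pivot from the key vertex, initially $y_0$. The weight of the key column is unrestricted in sign. The key is replaced only when a master pivot drives one of the basic variables of its subproblem basis to zero.

#### The Subproblem

Fix $n\ge2$ and a power of two $K$ between $100n$ and $200n$. A *label* is a pair $\mu=(k,j)$ with $1\le k\le n$ and $1\le j\le4$. It has *level* $k$ and *side* $\sigma(\mu)=(-1)^{k+j}$. For $l\ge1$ define

$$\delta_l=K^{-(4n+1)l},\qquad a(\mu,l)=\begin{cases}\delta_lK^{-4(n-k)-j},&l\le k-2,\\0,&\text{otherwise.}\end{cases}$$

For fixed $l$, the positive *offsets* $a(\mu,l)$ lie in $[K\delta_{l+1},\delta_l/K]$, and any two differ by a factor of at least $K$. They are larger for higher levels and, within a level, for smaller $j$.

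A *kite* of level $l$ is a pair of variables $g_+,g_-$ subject to

$$g_s\ge0,\qquad f_s:=1-(1-\delta_l)g_s-g_{-s}\ge0,\qquad s=\pm1. \tag{2}$$

All four forms take values in $[0,1]$. The kite is at the *top* if $g_+=g_-=0$, where $f_+=f_-=1$. It is at *end $s$ with offset $a$* if $g_s=f_s=a$. For $0\le a\le\delta_l/K$ we then have

$$g_{-s}=1-(2-\delta_l)a\ge\tfrac12,\qquad f_{-s}=\delta_l+(1-3\delta_l+\delta_l^2)a\in[\delta_l,2\delta_l]. \tag{3}$$

A *crossing* from end $s$ with offset $a$ to end $-s$ with offset $b$ consists of two *steps*, passing through the point $g_s=a$, $g_{-s}=b$. The *home* of the kite is end $(-1)^l$, and its *far end* is the opposite one, both with offset 0. To *raise* a kite is to move it from home to the top.

Each label $\mu$ has three kites of its own level: a *lock* $L_\mu$ and two *flags* $F_\mu,M_\mu$. In the variables of $L_\mu$, put

$$\ell_\mu=2(1-g_{\sigma(\mu)})\ \text{ if }j=1,\qquad \ell_\mu=2(g_++g_-)\ \text{ if }j>1.$$

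Then $0\le\ell_\mu\le4$. The lock is *engaged*, with $\ell_\mu=0$, at home if $j=1$ and at the top if $j>1$. At the other two of the positions home, top and far end, $\ell_\mu=2$.

For every label $\mu=(k,j)$ and every kite of level $l\le k-2$, impose

$$g_{\sigma(\mu)}\ge a(\mu,l)(1-\ell_\mu),\qquad f_{\sigma(\mu)}\ge a(\mu,l)(1-\ell_\mu). \tag{4}$$

The polytope $Y$ is defined by (2) and (4). It has $24n$ variables and $O(n^2)$ inequalities. Letting one factor move the facets of another is an idea from deformed products (Amenta and Ziegler [1]). The doubling below is in the manner of Klee and Minty [11].

#### The Walk

Let $\Lambda_0$ be the empty sequence, and let

$$\Lambda_k=(k,1)\,\Lambda_{k-1}\,(k,2)\,(k,3)\,\Lambda_{k-1}\,(k,4).$$

In the sequence $(n,1)\,\Lambda_{n-1}\,(n,2)$, consecutive labels have opposite sides, and their levels differ by at most one. We define a walk $y_0,\dots,y_N$ with one distinguished point, or *mark*, for each entry. A mark inherits the level, side, offsets and kites of its label.

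The first mark is $y_0$. There $M_{(n,1)}$ is at the top, and the other kites of level $n$ are at home. Each kite of level $l<n$ is at end $\sigma(n,1)$ with offset $a((n,1),l)$.

The *segment* from a mark $\mu=(k,j)$ to the next mark $\nu$ has level $m$, the smaller of their two levels. Its steps, in order, are as follows.

- (a) If $j<4$, raise $F_{(k,j+1)}$. Then, if $\nu=(k-1,1)$, raise $F_\nu$.
- (b) In a fixed order, let each kite of level $l<m$ cross from end $\sigma(\mu)$ with offset $a(\mu,l)$ to end $\sigma(\nu)$ with offset $a(\nu,l)$.
- (c) Move $L_\mu$ and $M_\mu$ to their far ends, completing their crossings.
- (d) If a label $\nu'$ follows $\nu$ and is not of the form $(\cdot,1)$, raise $L_{\nu'}$. Raise $M_\nu$. Finally move $F_\nu$ from the top to its far end.

The steps in (b) are *transfer steps*, and the others are *control steps*. There are $2^{n+1}-3$ segments, so $N\ge2^n$.

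For $k<n$, a *$k$-run* extends from a mark $(k+1,1)$ or $(k+1,3)$ to the next mark of level $k+1$. The $n$-run is the whole walk. A segment of level $m$ lies in one *current* $k$-run for each $k\ge m$. Induction along the walk gives three facts.

- **(W1)** At a mark $v$ of level $k$, every kite of level $l<k$ is at end $\sigma(v)$ with offset $a(v,l)$.
- **(W2)** In a $k$-run, kites of level at least $k$ make only control steps, directed from home toward the far end. If $k<n$, those of level $k$ start at home and finish at their far ends.
- **(W3)** At a mark $v$, all flags are at ends except $M_v$ and one $F$-flag of each higher level. Each such $F$-flag stays at the top until the step that reaches the next mark of its level.

## III. Main Results

We first check that the walk follows edges. We then choose prices that force each step, using the flags to keep old columns from becoming attractive. Finally we show that the columns already generated can force the master to select these prices.

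**Lemma 1.** Every $y_t$ is a nondegenerate vertex of $Y$, and consecutive ones are adjacent.

*Proof:* Consider a point of a segment from $\mu$ to $\nu$ of level $m$. It satisfies (2).

A lock of level below $m$ constrains only kites whose four forms are at least $\min\{a(\mu,l),a(\nu,l)\}$. This exceeds the lock's own offset, so its constraints (4) are slack. Among locks of level at least $m$, the only engaged ones are $L_\nu$, $L_\mu$ until it moves in (c), and $L_{\nu'}$ once it is raised in (d). The others have $\ell=2$, and their constraints are slack.

The kites constrained by $L_\mu$ or $L_\nu$ cross in (b), while both locks are engaged. By (3), the constraints of $L_\nu$ are slack before (b), and those of $L_\mu$ are slack after (b). Those of $L_{\nu'}$ are slack in (d), because the kites concerned are then at end $\sigma(\nu)=-\sigma(\nu')$.

Hence the point is feasible, and each kite has exactly two tight constraints, namely those defining its position. These are independent in its own variables and otherwise involve only kites of higher level. The tight system is therefore block triangular and nonsingular. Each step exchanges one tight constraint. ■

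To define the prices, fix the step from $y_t$ to $y_{t+1}$, in a segment from $\mu$ to $\nu$ of level $m$. Suppose the moving kite has level $l$ and is crossing from end $s$ with offset $a$ to end $-s$ with offset $b$. For a control step, $a=b=0$. Let $\phi$ be the kite's form $f_s$ in the first step of the crossing and $g_s$ in the second. Put

$$\rho=a-\phi+2a\ell_\mu+2b\ell_\nu,\qquad \kappa=\max\{m,l+1\},\qquad e=K\max\{a,b,\delta_{l+1}\}.$$

Then $\rho\ge-1$ on $Y$, and $e\le\delta_l$. We use three terms relative to this step.

- The *origin* is the last mark of level at least $\kappa$ among $y_0,\dots,y_t$, or $y_0$ if $\kappa>n$. It begins the segment for a transfer step, and the current $l$-run for a control step.
- For each $k\ge m$, the last two marks of level $k$ reached so far in the current $k$-run are *active* (all of them, if there are fewer). In particular, $y_0$ is always active.
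- A flag $G$ is *spent* if it has level at least $\kappa$ and is at its far end in $y_t$. Let $h_G$ be its $f$-form that vanishes there.

Define

$$r_t=\rho+\sum_{G\text{ spent}}c_Gh_G. \tag{5}$$

Here $c_G=1$ unless $G=M_v$ for an active mark $v$. In that case $c_G$ is chosen to make $r_t(v)=0$. These equations can be solved from the newest mark to the oldest, because $h_{M_v}$ equals 1 at $v$ and 0 at all later active marks.

We need two estimates. First, there are $8n$ flags, and by (3) a spent flag has $h_G\le2\delta_{l+1}$ wherever it is at an end. So at a mark $v$, for any set $\mathcal G$ of spent flags that are at ends in $v$ and have $0\le c_G\le1$,

$$\rho(v)+\sum_{G\in\mathcal G}c_Gh_G(v)\le17\max\{a,b\}+16n\delta_{l+1}-\phi(v)<\frac e2-\phi(v). \tag{6}$$

Second, (W1), (3) and the spacing of the offsets show that a mark $v$ of level above $l$ satisfies

$$\phi(v)\ge e\quad\text{if}\quad\sigma(v)=-s\ \text{ or }\ a(v,l)>\max\{a,b\}. \tag{7}$$

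**Lemma 2.** For $t<N$, all coefficients $c_G$ lie in $[0,1]$, and the following hold.

(i) $r_t(y_u)\ge0$ for $u\le t$, with equality at $y_t$ and at all active marks.

(ii) The only edge at $y_t$ along which $r_t$ decreases leads to $y_{t+1}$, and $y_{t+1}$ minimizes $r_t$ over $Y$.

*Proof:* From the origin through $y_t$ we have $\phi=a$ and $a\ell_\mu=b\ell_\nu=0$, so $\rho=0$. Every spent flag is at its far end throughout this stretch, except possibly the $M$-flag of the origin. That flag, if spent, therefore gets coefficient 0. Thus $r_t$ vanishes on the whole stretch.

Next let $v$ be an active mark older than the origin. Its level is at least $\kappa$, and $M_v$ is spent. We check that (7) applies.

- For a control step, suppose $v$ has level $l+1$. Then it is the mark of that level preceding the origin. The origin has side $s$, so $\sigma(v)=-s$. If $v$ has a higher level, then $a(v,l)>0=\max\{a,b\}$.
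- For a transfer step, the level of $v$ is at least that of $\mu$. If they are equal, then $\sigma(v)=-\sigma(\mu)=-s$. Otherwise $v$ has a higher level than $\mu$, and it either has a higher level than $\nu$ or precedes $\nu$ at the same level in the same run. In both cases $a(v,l)>\max\{a,b\}$.

By (W3), all spent flags other than $M_v$ are at ends in $v$. Proceeding from the newest mark to the oldest, (6) and (7) give $c_{M_v}>0$. Also $c_{M_v}\le-\rho(v)\le1$.

Now let $y_u$ be any vertex before the origin. Let $k$ be the highest level of a mark among $y_{u+1},\dots,y_t$. Then $\kappa\le k<n$, and $y_u$ lies in the current $k$-run. Let $(k,j)$ label the first mark of level $k$ after $y_u$. The flag $F_{(k,j)}$ is spent. If it is at the top in $y_u$, then $r_t(y_u)\ge-1+1=0$. By (a) and (d), there are only two other possibilities.

- The vertex $y_u$ is the mark $(k,j-1)$. Either it is active, or its $M$-flag is spent with coefficient 1. In both cases $r_t(y_u)\ge0$.
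- We have $j=1$, and $y_u$ is one of the first two vertices of the run. The first is an active mark. The second differs from it only in an unspent flag of level $k+1$, which does not occur in (5). So $r_t(y_u)=0$.

This proves (i).

The constraint left in the step has slack $\psi=\phi-a(1-\ell_\mu)$, and on $Y$

$$r_t+\psi=3a\ell_\mu+2b\ell_\nu+\sum c_Gh_G\ge0.$$

All other edges at $y_t$ keep $\psi=0$, so $r_t$ does not decrease along them. Finally, combine (2) and (4) with the identities

$$-f_s=-1+(1-\delta_l)g_s+g_{-s},\qquad -g_s=-1+f_{-s}+(1-\delta_l)g_{-s}.$$

They give $-\phi\ge-\phi(y_{t+1})-a\ell_\mu-2b\ell_\nu$ on $Y$. Hence

$$r_t\ge a-\phi(y_{t+1})=r_t(y_{t+1})$$

on $Y$, and this value is negative. ■

Put $r_N=0$. The next lemma supplies columns that rule out all earlier price functions.

**Lemma 3.** There is an ordered binary tree of depth $O(n)$ with leaves $0,\dots,N$ in which each internal node has a *witness* $w$, the average of one or two vertices of the walk, with these properties.

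(i) If $t$ is in the left subtree, then $r_t(w)<0$.

(ii) If $t$ is in the right subtree and $y_u$ is a vertex of the witness, then $u\le t$ and $r_{t'}(y_u)=0$ for $u\le t'\le t$.

*Proof:* Identify $t<N$ with the step leaving $y_t$. We combine the trees of consecutive blocks of steps from left to right. Each new block becomes the right subtree of a new root, whose left subtree holds the earlier blocks.

Within a segment, the blocks are single steps, and the witness for attaching step $u$ is $y_u$. Property (ii) follows from Lemma 2. For an earlier step $t$ of the segment, its spent flags are still at their far ends in $y_u$, and $\phi(y_u)\ge\delta_l$. Hence $r_t(y_u)\le17\max\{a,b\}-\delta_l<0$.

A $k$-run with $k<n$ is divided into five blocks by its marks $v_1,\dots,v_4$ of level $k$. Each block is a segment or a $(k-1)$-run. The witness for the block starting at $v_j$ is $(v_{j-1}+v_j)/2$, or $v_1$ if $j=1$. The $n$-run has two blocks, the $(n-1)$-run and the leaf $N$, with $v_1=y_0$ and $v_2=y_N$. Property (ii) holds because the marks used remain active, and because $r_N=0$.

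For (i), take a step $t$ of the run before $v_j$, whose moving kite has level $l$.

If $l\ge k$, it is a control step. The flags with nonzero coefficient are at their far ends throughout the run, so $r_t=-\phi$ there. This is nonpositive everywhere and negative at $v_j$.

If $l<k$, then at every later mark $v$ of level $k$ in the run, all flags spent at step $t$ are at ends. Thus (6) gives $r_t(v)<e/2-\phi(v)$. Suppose the step precedes $v_{j-1}$. One of the two marks has side $-s$, so (7) gives $r_t(v_{j-1})+r_t(v_j)<0$.

Otherwise the step lies in the block ending at $v_j$. If $j>1$, then $v_{j-1}$ is active and $r_t(v_{j-1})=0$. It remains to apply (7) to $v_j$. Transfer steps in the first and last segments of the block have $s=-\sigma(v_j)$, and so do control steps of level $k-1$. Every other step with $l<k$ has $l\le k-2$ and lies in a segment whose labels both have level below $k$. For these steps, $a(v_j,l)>\max\{a,b\}$. This proves (i).

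Each level adds at most four to the depth, and a segment has $O(n)$ steps. ■

We now construct the coupling constraints. We use the familiar encoding of Boolean computation by linear inequalities (cf. Dobkin, Lipton and Reiss [7]) and the idea of cutting off integer points in lexicographic order (e.g., Conforti et al. [4]).

Call a set $S\subseteq\{y_0,\dots,y_t\}$ *sufficient for $t$* if it contains $y_0$ and the witness vertices of every node whose right subtree contains $t$.

**Lemma 4.** A program (1) with block $Y$ can be constructed in time polynomial in $n$ with the following property. If the column set is sufficient for $t$, then the restricted master has a unique optimal dual solution, and its reduced cost function is $r_t$. The optimal value depends only on $t$ and decreases strictly with $t$.

*Proof:* Let $D$ be the depth of the tree. Encode leaf $t$ by its path $z(t)\in\{0,1\}^D$, with 0 for left and 1 for right, padded with ones. Every $z\in\{0,1\}^D$ leads to some leaf $t$. Let $\pi(z)$ be the gradient of $r_t$, so that $r_t(y)=\pi(z)\cdot(y-y_0)$. Let $w_j(z)$ be the witness at the node reached by $z_1,\dots,z_{j-1}$, or $y_0$ if a leaf has already been reached.

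These vectors can be computed in polynomial time. One descends the tree, recording the active marks and skipping whole runs by (W1) and (W2). All coordinates are dyadic, and (5) needs at most $2n$ successive substitutions. So all entries are multiples of $2^{-p}$ with polynomially many digits, for some polynomial $p=p(n)$.

Build a Boolean circuit of polynomial size, with AND and NOT gates, that computes the binary digits of $\pi(z)$ and of each $w_j(z)-y_0$. The part computing $w_j$ may use only $z_1,\dots,z_{j-1}$. In two's complement, each number is a fixed linear form in its digits. Add an AND gate for every pair consisting of a digit of $\pi$ and a digit of $w_j-y_0$. Then $\pi\cdot(w_j-y_0)$ is a linear form $P_j$ in the gate values.

Let $\xi$ be a real vector of input and gate values in $[0,1]$. Write each NOT gate as $\gamma=1-\alpha$, and each AND gate as

$$\alpha+\alpha'-1\le\gamma\le\min\{\alpha,\alpha'\}.$$

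This forces $\gamma=\alpha\alpha'$ as soon as *one* of the two inputs is 0 or 1. Add the constraints

$$P_j(\xi)\le-2^{-2p}(1-z_j),\qquad j=1,\dots,D. \tag{8}$$

Denote the resulting system by $B\xi\le\beta$, and let $R\xi$ be the vector of linear forms representing $\pi$. By Lemma 3, the true gate values $\xi^t$ on input $z(t)$ satisfy this system.

Define $q$ by $q\cdot\xi=\sum_j\varepsilon^jz_j$, with $\varepsilon>0$ chosen below. Our program is

$$\min\ \beta\cdot x\quad\text{s.t.}\quad B^{\mathsf T}x-R^{\mathsf T}(y-y_0)=-q,\quad x\ge0,\quad y\in Y. \tag{9}$$

The dual of its restricted master with column set $S$ is

$$\max\ \theta-q\cdot\xi\quad\text{s.t.}\quad B\xi\le\beta,\quad \theta\le(R\xi)\cdot(y-y_0)\ \ (y\in S). \tag{10}$$

The reduced cost of a vertex $y$ is $(R\xi)\cdot(y-y_0)-\theta$. Since $B\xi\le\beta$ defines a nonempty polytope, (9) and all its restricted masters have finite optima.

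Let $S$ be sufficient for $t$. First maximize $(\theta,-z_1,\dots,-z_D)$ lexicographically over the feasible set of (10). The point $(0,\xi^t)$ is feasible by Lemma 2, and $y_0\in S$ gives $\theta\le0$. So $\theta=0$ at the optimum.

Suppose the optimal $z_1,\dots,z_{j-1}$ agree with $z(t)$. If $z_j(t)=0$, then feasibility of $(0,\xi^t)$ gives $z_j=0$. Suppose $z_j(t)=1$. The digits of $w_j-y_0$ have their true Boolean values, so $P_j(\xi)=(R\xi)\cdot(w_j-y_0)$. This is nonnegative because $w_j$ is an average of points of $S$. Then (8) forces $z_j=1$. By induction $z=z(t)$, which determines every gate. The unique lexicographic optimum is therefore $(0,\xi^t)$.

Each vertex of (10) solves a square system of polynomial size. Hence there is a computable $\Delta=2^{\mathrm{poly}(n)}$, independent of $S$, such that unequal coordinates of vertices differ by at least $1/\Delta$. For any $\varepsilon\le1/(4\Delta)$, the lexicographic optimum is the unique best vertex of (10). The only unbounded direction decreases $\theta$, so this is the unique optimum. Its value $-\sum_j\varepsilon^jz_j(t)$ decreases strictly with $t$. ■

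Together the lemmas give the main result.

**Theorem.** For each $n\ge2$, one can construct in time polynomial in $n$ a program (1) and a vertex $y_0$ of its block, which has dimension $24n$ and $O(n^2)$ inequalities, such that the following hold.

(i) Every WSS started at $y_0$ generates the same columns $y_1,\dots,y_N$, one per major iteration, where $N\ge2^n$. Each restricted master has a unique optimal dual solution, and each major iteration strictly improves the objective.

(ii) KCS started at $y_0$, with any pivot rule, never replaces its key column and generates at most $24n$ different columns. If these are kept in the master, it finishes after at most $24n$ column additions.

*Proof:* Take the program (9). For (i), suppose that $y_1,\dots,y_t$ have been generated under the prices $r_0,\dots,r_{t-1}$, and that $y_t$ is the current vertex. The column $y_0$ has always had reduced cost zero. By Lemma 3(ii), the same holds for each witness vertex needed for $t$ since it was added. None has been deleted, so the column set is sufficient for $t$.

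By Lemma 4, the master returns $r_t$. If $t<N$, Lemmas 1 and 2 show that $r_t(y_t)=0$ and that exactly one variable can enter the subproblem basis. The pivot leads to $y_{t+1}$, where no variable can enter. Thus $y_{t+1}$ is added and becomes the current vertex. If $t=N$, the method stops because $r_N=0$.

For (ii), let $y_0+u_i$, $i=1,\dots,24n$, be the neighbors of $y_0$. While $y_0$ is the key, KCS generates only these columns. After the key weight $1-\sum_i\lambda_i$ is eliminated, its master has the constraints

$$B^{\mathsf T}x-\sum_i\lambda_iR^{\mathsf T}u_i=-q,\qquad x,\lambda\ge0,$$

with $i$ ranging over the columns present. The vector $\xi^N$ is dual feasible because $R\xi^N=0$, so there is no improving ray.

The matrix does not depend on $\varepsilon$, and $\|q\|_1\le2\varepsilon$. By Cramer's rule, every basic solution has $\sum_i\lambda_i\le2^{\mathrm{poly}(n)}\varepsilon$. Choose $\varepsilon$, still with polynomially many digits, so that this is below 1. The key weight then stays positive throughout every pivot, and so do the basic variables of the key basis. The key is never replaced. ■

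## IV. Conclusion

The theorem limits the hybrids that can be formed from decomposition and basis factorization. If the subproblem resumes from its last vertex, no choice of pivots, solve lengths or proposals gives a polynomial bound. Returning to the key column, on the other hand, reduces the number of different columns in this example from exponential to linear. The exponent in the lower bound is within a logarithmic factor of the largest possible for a block of this size, since $Y$ has at most $2^{O(n\log n)}$ vertices.

The example uses polynomially many coupling constraints and coefficients of very different magnitudes. The bound does not cover methods that pivot on zero reduced costs or delete columns with zero reduced cost. The key weight also stays positive here. It remains open whether the other device in KCS, the negative key weight, can likewise be shown necessary for every pivot rule.
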